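# Identifying Macro Causal Effects from Experiments in a C-DMG over ADMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping the variables of an acyclic causal model into clusters can create cycles. The existing criterion for non-identifiability in the resulting graphs, called C-DMGs over ADMGs, treats such a cycle as a hidden confounder. This paper asks which experiments on whole clusters are needed to overcome a cycle, and finds that cycles cost far less than confounders. We introduce a connectivity condition on experimental designs that can be checked in polynomial time. In a class of C-DMGs that allows both cycles and hidden confounding, ordinary hedges are the only obstacle to identification if and only if the design is connected. In an arbitrary C-DMG, cycles never require intervening on more than one additional cluster at a time. Without confounding between clusters, exactly $\lceil\log_2\chi\rceil$ experiments must be added to observational data to identify all macro causal effects, where $\chi$ is the chromatic number of the graph of 2-cycles. Identification requires neither faithfulness nor any knowledge of the variables inside the clusters.

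## 1 Introduction

When a causal effect cannot be computed from observational data, it can sometimes be computed with the help of experiments on other variables. For a known acyclic directed mixed graph (ADMG), this problem is well understood. Hedges (Shpitser and Pearl, 2006) are the only obstacle, and the do-calculus (Pearl, 1995) is complete (Bareinboim and Pearl, 2012; Lee et al., 2019; Kivva et al., 2022), provided that each experiment records all variables (Kivva et al., 2026). Kandasamy et al. (2019) study the smallest designs that identify every effect.

Often only the relations between clusters of variables are known (Anand et al., 2023). Ferreira and Assaad (2025a) allow arbitrary clusters, so their cluster-directed mixed graphs (C-DMGs) can have cycles even though the underlying model has none. They extend the do-calculus to these graphs. To detect non-identifiability from observational data, they use the *SC-projection*, which adds a bidirected edge between any two strongly connected clusters. Later work covers known cluster sizes (Yvernes et al., 2025) and true feedback (Ferreira and Assaad, 2025b).

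The SC-projection suggests a question: *does a cycle created by clustering require the same experiments as a confounder, and if not, which ones does it require?* The smallest case already shows a difference. For two unconfounded clusters $X\rightleftarrows Y$,

$$\Pr(y\mid do(x))=\frac{\Pr(x,y)}{\Pr(x\mid do(y))}.$$

This is an instance of the factorization of Tian and Pearl (2002), known in information theory as the chain rule for causal conditioning (Kramer, 1998). It says that an experiment on the *outcome* identifies the effect of the exposure. No rule of the cluster-level do-calculus applies to this graph, and with a confounder the same experiment would not suffice.

Products and ratios of this kind were studied by Bravo-Hermsdorff et al. (2023). We show that the hidden acyclicity of a C-DMG identifies much more than they do. Our contributions are the following.

- We characterize the designs for which the ordinary hedge criterion is exact. The condition is necessary in every C-DMG. It is sufficient in a class that contains all ADMGs, all C-DMGs with unconfounded cycles, and all C-DMGs that exclude no directed edge.
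- For every C-DMG and every macro causal effect, we determine the required size of the experiments to within one cluster. We also give a complete criterion whenever the manipulable clusters meet certain pairs, which generalize 2-cycles.
- Without confounding between clusters, we find the exact number of experiments needed to identify all effects. For $n$ clusters it is at most $\lceil\log_2 n\rceil$, whereas treating cycles as confounders can demand $2^n-2$.

Section 2 gives the definitions and Section 3 the results. Section 4 shows that the assumption in our first theorem cannot simply be removed, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Notation and Definitions

All structural causal models (SCMs) are acyclic and have mutually independent exogenous variables. Their observed variables, or *micro-variables*, take finitely many values and have a positive joint distribution.

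**Definition 1 (C-DMG over ADMGs; Ferreira and Assaad, 2025a).** Let $\mathbb C$ be a partition of the micro-variables of an SCM into clusters. The C-DMG $\mathcal G$ has vertex set $\mathbb C$. It has an edge $X\to Y$ (resp. $X\leftrightarrow Y$) exactly when the ADMG of the SCM has such an edge from a variable of $X$ to a variable of $Y$. The SCM is then *compatible* with $\mathcal G$.

Cluster sizes are unknown, as in the first case of Assumption 1 of Ferreira and Assaad (2025a). A *state* of a cluster is a joint value of its variables. A *macro causal effect*, or simply an effect, is $\Pr(\mathbf y\mid do(\mathbf x))$ for disjoint sets $\mathbb X,\mathbb Y\subseteq\mathbb C$.

**Definition 2 (Identifiability from a design).** A *design* $\mathcal Z$ is a collection of subsets of $\mathbb C$. Its *data* are the distributions of $\mathbb C\setminus\mathbb Z$ under $do(\mathbf z)$, for all $\mathbb Z\in\mathcal Z$ and all states $\mathbf z$. The set $\mathbb Z=\emptyset$ stands for observational data. An effect is *identifiable from* $\mathcal Z$ if it takes the same value in any two compatible SCMs with the same micro-variables and the same data.

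Our positive results hold in a stronger sense. Their proofs treat states as mere labels, so the two SCMs may split the same cluster into micro-variables in different ways.

We write $Pa(\mathbb S)$ for the set of clusters with a directed edge into $\mathbb S$. A set $\mathbb S'\subseteq\mathbb S$ is *ancestral in* $\mathbb S$ if $Pa(\mathbb S')\cap\mathbb S\subseteq\mathbb S'$. A *C-component* is a nonempty set of clusters connected by bidirected edges between its own members. The *districts* of $\mathbb S$ are the maximal C-components contained in $\mathbb S$. A C-component $\mathbb F\supseteq\mathbb R$ is *$\mathbb R$-rooted* if each of its clusters has a directed path to $\mathbb R$ inside $\mathbb F$.

**Definition 3 (Hull; after Akbari et al., 2022).** Let $\mathbb R$ be a C-component. The *hull* $H(\mathbb R,\mathbb S)$ is the union of all $\mathbb R$-rooted C-components contained in $\mathbb S$. We write $H(X,\mathbb S)$ when $\mathbb R=\{X\}$.

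The hull is empty if $\mathbb R\not\subseteq\mathbb S$. Otherwise it is itself an $\mathbb R$-rooted C-component.

**Definition 4 (Hedge-free effect).** Let $\mathbb D$ be the set of ancestors of $\mathbb Y$, including $\mathbb Y$, in the subgraph on $\mathbb C\setminus\mathbb X$. The effect of $\mathbb X$ on $\mathbb Y$ is *hedge-free for* $\mathcal Z$ if every district $\mathbb F$ of $\mathbb D$ satisfies $H(\mathbb F,\mathbb C\setminus\mathbb Z)=\mathbb F$ for some $\mathbb Z\in\mathcal Z$.

For an ADMG, this is the complete criterion of Lee et al. (2019) and Kivva et al. (2022). We apply it to $\mathcal G$ itself, with no SC-projection.

Fix an order $\mathbb K_1,\mathbb K_2,\dots$ of the strongly connected components of $\mathcal G$ in which no directed edge goes backward. Any such order may be used. Put $\mathbb U_j=\mathbb K_1\cup\dots\cup\mathbb K_j$.

**Definition 5 (Crossed pair).** Two clusters $X,Y\in\mathbb K_j$ are *crossed* if, for some $\mathbb S\subseteq\mathbb U_j$, they lie in different districts of $\mathbb S$ and each is a parent of the other's district.

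Without confounding between clusters, the crossed pairs are the 2-cycles. The following assumption is used only where stated.

**Assumption 1.** If $X\in\mathbb K_j$ belongs to a crossed pair, then every C-component $\mathbb F$ with $X\in\mathbb F\subseteq\mathbb U_j$ is $\{X\}$-rooted.

Ignoring self-loops, Assumption 1 holds in each of the following cases:

- $\mathcal G$ is acyclic;
- no bidirected edge touches a cycle;
- every bidirected edge is doubled by a 2-cycle, as when nothing is known about causal directions.

It also allows a cluster on a cycle to be confounded with its causes, as in Example 1 below. It holds for every graph in Figures 2 and 3 of Ferreira and Assaad (2025a) except 3(d).

## 3 Identification of Macro Causal Effects from Experiments

We first define connected designs and show that they are the right condition for overcoming cycles. We then treat arbitrary C-DMGs, show that hedges remain an obstacle, and count experiments.

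### 3.1 Connected designs in a C-DMG over ADMGs

A dependence between $X$ and $Y$ may be produced by the hull of $X$ responding to $Y$, or by the hull of $Y$ responding to $X$. An experiment reveals only the combined contribution of the two. For distinct clusters $X,Y$, put

$$e_{XY}(\mathbb S)=\begin{cases}H(X,\mathbb S)&\text{if }Y\in Pa(H(X,\mathbb S))\setminus H(X,\mathbb S),\\ 0&\text{otherwise,}\end{cases}$$

where $0$ is a special symbol.

**Definition 6 (Connected design).** The *linkage graph* $\Gamma_{XY}$ has one edge for each $\mathbb Z\in\mathcal Z$, joining $e_{XY}(\mathbb C\setminus\mathbb Z)$ to $e_{YX}(\mathbb C\setminus\mathbb Z)$. Its vertices are $0$ and the endpoints of its edges. The design is *connected* if every $\Gamma_{XY}$ is connected.

The name is borrowed from connected block designs in classical statistics. Hulls can be computed in polynomial time (Property 2), so connectedness can be too.

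**Theorem 1 (Soundness of connected designs).** *Under Assumption 1, if $\mathcal Z$ is connected, then every effect that is hedge-free for $\mathcal Z$ is identifiable from $\mathcal Z$.*

The proof is constructive. It finds in the data two states of one cluster that the other districts cannot tell apart, merges them, and repeats. Acyclicity guarantees that such a pair exists. Connectedness guarantees that no cancellation between districts can imitate one.

**Example 1.** Take $X\rightleftarrows Y$ together with $U\to X$, $U\leftrightarrow X$, $W\to Y$ and $W\leftrightarrow Y$. Let $\mathcal Z=\{\emptyset,\{W\},\{U,W\},\{U,Y\}\}$, so that $X$ is never manipulated. Then $\Gamma_{XY}$ is the path

$$\{Y,W\}-\{X,U\}-\{Y\}-\{X\}-0,$$

and the design is connected. Here the path even gives a formula:

$$\Pr(y,w\mid do(x))=\frac{\Pr(u,w,x,y)\,\Pr(x,y\mid do(u,w))}{\Pr(u,x,y\mid do(w))\,\Pr(x\mid do(u,y))}.$$

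The converse of Theorem 1 needs no assumption.

**Theorem 2 (Necessity of connected designs).** *In any C-DMG, let $\mathbb F$ be a vertex of some $\Gamma_{XY}$ that is not connected to $0$. Then the effect of $\mathbb C\setminus\mathbb F$ on $\mathbb F$ is hedge-free for $\mathcal Z$ but not identifiable from $\mathcal Z$.*

In Example 1, none of the three experiments can therefore be dropped.

### 3.2 One more cluster in an arbitrary C-DMG over ADMGs

Without Assumption 1, cycles can still be overcome by repeating each experiment with one additional cluster.

**Theorem 3 (Soundness of one-cluster extensions).** *In any C-DMG, let $\mathbb W$ contain at least one cluster of every crossed pair. Every effect that is hedge-free for $\mathcal Z$ is identifiable from*

$$\mathcal Z\cup\{\mathbb Z\cup\{C\}:\ \mathbb Z\in\mathcal Z,\ C\in\mathbb W\}.$$

**Example 2.** Take $X_1\leftrightarrow X_2$, $Y_1\leftrightarrow Y_2$, and $X_i\rightleftarrows Y_j$ for all $i,j$. Assumption 1 fails, but Theorem 3 applies with $\mathcal Z=\{\emptyset\}$ and $\mathbb W=\{X_1,X_2\}$. So the joint effect $\Pr(y_1,y_2\mid do(x_1,x_2))$ is determined by observational data and separate experiments on $X_1$ and on $X_2$. In each of these three distributions, the target is multiplied by a different unknown factor.

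Although the proofs test exact equalities between probabilities, the conclusions are stable.

**Proposition 1.** *Fix the state sets of the clusters and $\theta>0$. In the setting of Theorem 1 or 3, there is a constant $c$ with the following property. If two compatible SCMs have all observational probabilities at least $\theta$, and their data differ entrywise by at most $\eta$, then the identified effects differ by at most $c\eta$.*

With $N$ samples per distribution, fitting such an SCM by minimum distance therefore estimates these effects at rate $N^{-1/2}$.

### 3.3 Non-identifiability: a graphical characterization

Hedges remain an obstacle in the presence of cycles, however the experiments are combined.

**Theorem 4.** *In any C-DMG, an effect that is not hedge-free for $\mathcal Z$ is not identifiable from $\mathcal Z$.*

Together, the four theorems give our main characterizations.

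**Corollary 1.**

1. *Under Assumption 1, the effects identifiable from $\mathcal Z$ are exactly the hedge-free ones if and only if $\mathcal Z$ is connected.*
2. *In any C-DMG, let $\mathbb W$ meet every crossed pair, and let $\mathcal Z$ consist of all subsets of $\mathbb W$. An effect is identifiable if and only if $H(\mathbb F,\mathbb F\cup(\mathbb C\setminus\mathbb W))=\mathbb F$ for every district $\mathbb F$ of $\mathbb D$.*
3. *In any C-DMG, let $k$ be the least integer such that a given effect is hedge-free for the design of all experiments on at most $k$ clusters. Experiments on at most $k+1$ clusters identify the effect, and experiments on fewer than $k$ do not. For every $k$, there is an example that needs $k+1$.*

### 3.4 The number of experiments

Let $\chi$ be the chromatic number of the undirected graph on $\mathbb C$ whose edges are the 2-cycles of $\mathcal G$.

**Corollary 2.** *Suppose that no bidirected edge joins two different clusters and that $\emptyset\in\mathcal Z$. Confounding inside clusters is unrestricted.*

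1. *All effects are identifiable if and only if, for every 2-cycle, some experiment contains exactly one of its two clusters.*
2. *The least number of nonempty experiments that achieves this is $\lceil\log_2\chi\rceil$.*
3. *For any such $\mathcal Z$, connected or not, the effect of $\mathbb X$ on $\mathbb C\setminus\mathbb X$ is identifiable whenever $\mathbb X$ lies in the Boolean algebra generated by $\mathcal Z$. If every two clusters form a 2-cycle, it is identifiable for no other $\mathbb X$.*

The passage from separating sets to colorings is standard in causal discovery (Hyttinen et al., 2013; Hauser and Bühlmann, 2014), where one learns a graph under faithfulness. Here the underlying ADMG is not learned, and faithfulness is not assumed. Learning a graph with true feedback can take as many experiments as there are vertices in its largest strongly connected component (Mokhtarian et al., 2023).

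**Example 3.** Let every two of $n$ clusters form a 2-cycle, with no confounding between them. No rule of the cluster-level do-calculus applies, since the two sets to be separated remain adjacent after each mutilation. If the edges of the SC-projection were real confounders, Theorem 4 would require all $2^n-2$ experiments. In fact $\lceil\log_2 n\rceil$ suffice.

For four clusters, the experiments $\{C_1,C_2\}$ and $\{C_1,C_3\}$ thus determine the other twelve. The data are products of four unknown factors, one per cluster, with exponent vectors $(1,1,1,1)$, $(0,0,1,1)$ and $(0,1,0,1)$. All three are orthogonal to $(1,-1,-1,1)$, so no product of powers of the data isolates a single factor.

**Remark.** By Corollary 2, an unconfounded directed 3-cycle needs no experiment, although it contains an SC-hedge. This conflicts with Theorem 5 of Ferreira and Assaad (2025a) as stated, so we check it directly. Let $Q_C$ and $Q'_C$ be the effects on $C$ of its parent $pa(C)$ in two models with the same observational distribution. The three ratios $Q'_C/Q_C$ have product 1 and each involves a different pair of clusters. Hence they have the form $f_C/f_{pa(C)}$, with $f_C$ a positive function of $C$. Normalization gives $f_{pa(C)}=\sum_c Q_Cf_C$, so $\max f_{pa(C)}\le\max f_C$, strictly unless $f_C$ is constant. Going around the cycle shows that $Q'_C=Q_C$.

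## 4 Insufficiency of connected designs under unrestricted confounding

Assumption 1 cannot be dropped from Theorem 1. Consider $X\rightleftarrows W\rightleftarrows Y$ with $X\leftrightarrow Y$, which is Figure 1(c) of Ferreira and Assaad (2025a) up to self-loops. The design $\{\emptyset,\{W,X\},\{W,Y\}\}$ is connected, and $\Pr(w\mid do(x,y))$ is hedge-free for it.

Put one bit in each cluster, let $\xi$ be a noise bit equal to 1 with probability $1/4$, and add modulo 2.

- In the first model, $b_X$ and $b_Y$ are independent fair bits, and $b_W=b_X+b_Y+\xi$.
- In the second, $b_W$ and a hidden bit $u$ are independent and fair, $b_X=u$, and $b_Y=u+b_W+\xi$.

Realize the remaining edges with independent variables, as in Lemma 2. The two observational distributions are equal, and in each experiment the free bit is fair. Yet $b_W$ responds to $do(x,y)$ only in the first model. The ambiguity involves three clusters at once, which linkage graphs do not detect. By Theorem 3, an experiment on $W$ alone removes it.

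## 5 Conclusion and discussion

A cycle created by clustering hides an order, and the existence of that order can be exploited without learning it. Under Assumption 1, cycles cost nothing exactly when the design is connected. In general they cost at most one more cluster per experiment.

This work has three limitations. First, without Assumption 1 our necessary and sufficient conditions on a design do not match, and for disconnected designs we do not classify every individual effect. Second, we assume finitely many states, and experiments that cover all states of the manipulated clusters and record all other clusters. Third, the non-identifiability results use the freedom to choose cluster sizes, so more may be identifiable when the clusters are known to be small.

## A Appendix

### A.1 Useful definitions and properties

For $\mathbb S\subseteq\mathbb C$, let $Q_{\mathbb S}$ be the distribution of $\mathbb S$ under an intervention on all other clusters, viewed as a function of the states of all clusters. Put $Q_\emptyset=1$. The data are the functions $Q_{\mathbb C\setminus\mathbb Z}$ for $\mathbb Z\in\mathcal Z$. The following facts are those of Tian and Pearl (2002), applied to unions of clusters.

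**Property 1.**

- (a) $Q_{\mathbb S}\ge Q_{\mathbb C}>0$, and $Q_{\mathbb S}$ depends only on $\mathbb S\cup Pa(\mathbb S)$.
- (b) $Q_{\mathbb S}$ is the product of the $Q_{\mathbb F}$ over the districts $\mathbb F$ of $\mathbb S$.
- (c) If $\mathbb S'$ is ancestral in $\mathbb S$, then summing $Q_{\mathbb S}$ over the states of $\mathbb S\setminus\mathbb S'$ gives $Q_{\mathbb S'}$. In particular, $\Pr(\mathbf y\mid do(\mathbf x))$ is a marginal of $Q_{\mathbb D}$.

*Proof.* By acyclicity, $Q_{\mathbb S}$ is the probability that the structural equations of the variables in $\mathbb S$ all hold at the given values. This gives (a). Different districts use disjoint exogenous variables, which gives (b). For (c), no equation of $\mathbb S'$ involves a variable of $\mathbb S\setminus\mathbb S'$. ∎

A set is *reachable* from $\mathbb S$ if it is obtained from $\mathbb S$ by steps that each pass to an ancestral subset or to a district.

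**Property 2.** Let $\mathbb R\subseteq\mathbb S$ be a C-component.

- (a) If $\mathbb S'\supseteq\mathbb R$ is reachable from $\mathbb S$, then $H(\mathbb R,\mathbb S')=H(\mathbb R,\mathbb S)$.
- (b) $H(\mathbb R,\mathbb S)$ is reachable from $\mathbb S$, by passing alternately to the ancestors of $\mathbb R$ and to the district of $\mathbb R$ within the current set.

*Proof.* An $\mathbb R$-rooted C-component in $\mathbb S$ lies in every ancestral subset and every district that contains $\mathbb R$. This gives (a). The process in (b) stabilizes at an $\mathbb R$-rooted C-component, which is the hull by (a). ∎

The next definition records what an unknown topological order implies about the states of the clusters.

**Definition 7 (Schedule and kernel).** Let $\mathbb K$ be a set of clusters. A *schedule* gives, for each $C\in\mathbb K$, partitions $\Pi^0_C,\dots,\Pi^m_C$ of the states of $C$. At time $0$ each partition has one cell, and at time $m$ all cells are singletons. Step $t$ refines the partition of one cluster $c(t)$ and leaves the others unchanged. Steps that change nothing are dropped.

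Let $\kappa$ be a positive function of the states of $\mathbb K$, and let $\mathbb B\subseteq\mathbb K$. Define $\kappa^t(\omega)$ by summing $\kappa$ over the states of $\mathbb B$ that lie in the same time-$t$ cells as $\omega$, keeping the other clusters at $\omega$. We call $\kappa$ a *kernel with owner $\mathbb B$, adapted to the schedule*, if $\kappa^0=1$ and each $\kappa^t(\omega)$ depends only on the time-$t$ cells of $\omega$.

Put $q^t=\kappa^t/\kappa^{t-1}$, so that $\kappa=\prod_t q^t$. The definition gives three facts.

- $q^t$ depends only on time-$t$ cells.
- If $c(t)\notin\mathbb B$, then $q^t=1$.
- If $c(t)\in\mathbb B$, then, with the other clusters fixed, $q^t$ is a probability vector on the time-$t$ cells inside each time-$(t-1)$ cell of $c(t)$.

Now consider finitely many kernels $\kappa_i$, $i\in I$, adapted to one unknown schedule. Each has a known owner $\mathbb B_i$ and depends only on a known *scope* $\mathbb N_i\supseteq\mathbb B_i$. We say that $i$ *owns* the clusters of $\mathbb B_i$. We are given the products $p_J=\prod_{i\in J}\kappa_i$ for certain sets $J$ that cover $I$. Within each $J$, the owners are disjoint.

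For distinct $X,Y\in\mathbb K$, call $i$ a *link* if it owns exactly one of $X,Y$ and its scope contains both. Each $J$ contains at most two links. Let $\Lambda_{XY}$ be the graph on the links and $0$ in which each $J$ gives an edge between its two links, any missing link being replaced by $0$.

**Lemma 1 (Separation by merging states).** *If every $\Lambda_{XY}$ is connected, then the products $p_J$ determine all the kernels $\kappa_i$.*

*Proof.* We use induction on the total number of states. If every cluster has one state, all kernels equal 1.

Call two distinct states $x,\tilde x$ of a cluster $X$ *mergeable* if there are positive functions $r_i$ of the clusters in $\mathbb N_i\setminus\{X\}$, with $r_i=1$ unless $i$ owns $X$, such that

$$\frac{p_J(x,\cdot)}{p_J(\tilde x,\cdot)}=\prod_{i\in J}r_i\quad\text{for every }J.\tag{1}$$

Each product has at most one nontrivial factor. So mergeability can be tested, and the $r_i$ read off, from the $p_J$ alone.

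*Step 1: a mergeable pair exists.* Let $X=c(m)$, and take distinct $x,\tilde x$ in one cell of $\Pi_X^{m-1}$. If $i$ does not own $X$, then $\kappa_i=\kappa_i^{m-1}$, which takes the same values at $x$ and $\tilde x$. So (1) holds with $r_i=\kappa_i(x,\cdot)/\kappa_i(\tilde x,\cdot)$.

*Step 2: for any mergeable pair, $\kappa_i(x,\cdot)=\kappa_i(\tilde x,\cdot)$ whenever $i$ does not own $X$.* Write $\Delta f=\log f(x,\cdot)-\log f(\tilde x,\cdot)$. Suppose the claim fails. Let $t$ be the latest time such that $\Delta q^t_{i_0}\not\equiv0$ for some $i_0$ that does not own $X$. Then $i_0$ owns $Y=c(t)$, and $Y\ne X$.

The ratio of two different probability vectors is not constant. So there are states $y,\tilde y$ in one cell of $\Pi^{t-1}_Y$, and states $\omega$ of the remaining clusters, such that $\delta\Delta q^t_{i_0}\neq0$, where $\delta g=g(y,\omega)-g(\tilde y,\omega)$. Define the numbers

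$$a_i=\delta(\Delta\kappa_i-\log r_i).$$

By (1), $\sum_{i\in J}a_i=0$ for every $J$.

Suppose that $i$ does not own $X$. Its factors after time $t$ are annihilated by $\Delta$, by the choice of $t$. Its factors before time $t$ are annihilated by $\delta$, by the choice of $y,\tilde y$. Hence

$$a_i=\delta\Delta q_i^t.\tag{2}$$

In particular, $a_{i_0}\neq0$, and $a_i=0$ if $i$ owns neither $X$ nor $Y$. Also $a_i=0$ for any $i$ whose scope misses $X$ or $Y$. It follows that $i_0$ is a link.

A set $J$ that contains a link has no member owning both $X$ and $Y$, so only links contribute to its sum. Give the vertex $0$ the value zero. Then the values at the two ends of every edge of $\Lambda_{XY}$ sum to zero. By connectedness all links have value zero, which contradicts $a_{i_0}\neq0$.

*Step 3: merging.* Choose a mergeable pair and replace $x,\tilde x$ by one state. At that state, put $\bar\kappa_i=\kappa_i(x,\cdot)+\kappa_i(\tilde x,\cdot)$ if $i$ owns $X$, and use the common value from Step 2 otherwise. The new products are obtained from the $p_J$ in the same way, so they are known. Owners and scopes are unchanged.

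In each $\Pi^t_X$, unite the cells of $x$ and $\tilde x$. This gives a schedule, and the new kernels are adapted to it. Indeed, if $i$ owns $X$, each new partial sum is a sum of one or two old ones. Otherwise it is the old partial sum, which takes the same value at $x$ and $\tilde x$.

By induction, the $\bar\kappa_i$ are determined. If $i$ owns $X$, then (1) and Step 2 give $r_i=\kappa_i(x,\cdot)/\kappa_i(\tilde x,\cdot)$. So we recover $\kappa_i(x,\cdot)$ and $\kappa_i(\tilde x,\cdot)$ by splitting their sum in the proportions $r_i:1$. ∎

We apply this lemma to one strongly connected component at a time. For $\mathbb B\subseteq\mathbb U_j$, put $L^j_{\mathbb B}=Q_{\mathbb B}/Q_{\mathbb B\setminus\mathbb K_j}$.

**Property 3.**

- (a) $Q_{\mathbb S}=\prod_jL^j_{\mathbb S\cap\mathbb U_j}$, and $Q_{\mathbb S}$ determines each factor.
- (b) $L^j_{\mathbb B}$ is the product of the $L^j_{\mathbb F}$ over the districts $\mathbb F$ of $\mathbb B$.
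- (c) Fix the states outside $\mathbb K_j$. The functions $L^j_{\mathbb B}$ are then kernels adapted to a common schedule on $\mathbb K_j$, with owners $\mathbb B\cap\mathbb K_j$ and scopes $(\mathbb B\cup Pa(\mathbb B))\cap\mathbb K_j$.
- (d) If $L^j_{\mathbb B}$ is determined for all $j$ and all districts $\mathbb B$ of $\mathbb S\cap\mathbb U_j$, then $Q_{\mathbb F}$ is determined for every district $\mathbb F$ of $\mathbb S$.

*Proof.* The product in (a) telescopes, and $\mathbb S\cap\mathbb U_j$ is ancestral in $\mathbb S$. Part (b) follows from Property 1(b). Part (d) follows from (a) and (b), since $\mathbb F\cap\mathbb U_j$ is a union of districts of $\mathbb S\cap\mathbb U_j$.

For (c), take a topological order of the micro-variables that lists $\mathbb K_1,\mathbb K_2,\dots$ in turn. Let the time-$t$ cells record the values of the first $t$ variables of $\mathbb K_j$. The time-$t$ partial sum of $L^j_{\mathbb B}$ is the conditional distribution of those of them that lie in $\mathbb B$, given $\mathbb B\setminus\mathbb K_j$, under an intervention on $\mathbb C\setminus\mathbb B$. It does not depend on the values imposed on later variables. ∎

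The non-identifiability results rest on a version of the parity construction of Shpitser and Pearl (2006). We superpose many such constructions so that the parity is visible only for prescribed hulls.

**Lemma 2 (Parity models).** *Let $\mathbb R$ be a C-component and $\mathcal K$ a nonempty family of $\mathbb R$-rooted C-components. Let either $\mathbb T=\mathbb R$, or $\mathbb T=\mathbb R\cup\{Y\}$ where $Y\in Pa(\mathbb F)\setminus\mathbb F$ for all $\mathbb F\in\mathcal K$. For all small $|\varepsilon|$, there is a compatible SCM on a fixed set of binary variables, including a bit $b_C\in C$ for each $C\in\mathbb T$, such that for all $\mathbb S$,*

$$Q_{\mathbb S}=2^{-\nu(\mathbb S)}\big(1+\varepsilon\,\sigma\,\mathbf 1[H(\mathbb R,\mathbb S)\in\mathcal K]\big).\tag{3}$$

*Here $\sigma=(-1)^{\sum_{C\in\mathbb T}b_C}$, and $\nu(\mathbb S)$ is the number of micro-variables in $\mathbb S$.*

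*Proof.* Let $\mathcal H$ be the family of $\mathbb R$-rooted C-components that contain a member of $\mathcal K$. For $\mathbb F\in\mathcal H$, define $\gamma_{\mathbb F}$ recursively by

$$\sum_{\mathbb F'\in\mathcal H,\ \mathbb F'\subseteq\mathbb F}\gamma_{\mathbb F'}=\varepsilon\,\mathbf 1[\mathbb F\in\mathcal K].$$

A member of $\mathcal H$ lies in $\mathbb S$ exactly when it lies in $H(\mathbb R,\mathbb S)$. Therefore

$$\sum_{\mathbb F\in\mathcal H,\ \mathbb F\subseteq\mathbb S}\gamma_{\mathbb F}=\varepsilon\,\mathbf 1[H(\mathbb R,\mathbb S)\in\mathcal K].\tag{4}$$

*One construction for each $\mathbb F\in\mathcal H$.* All sums of bits are modulo 2. Put an independent hidden fair bit on each edge of a bidirected spanning tree of $\mathbb F$. Let $u_{\mathbb F,C}$ be the sum of the bits on the edges at $C$. The vector $(u_{\mathbb F,C})_{C\in\mathbb F}$ is uniform on the vectors of even sum, so any proper subfamily consists of independent fair bits.

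Give each $C\in\mathbb F\setminus\mathbb R$ a successor on a shortest directed path to $\mathbb R$ in $\mathbb F$. For $C\in\mathbb F$, put

$$g_{\mathbb F,C}=u_{\mathbb F,C}+\sum_{C'\text{ with successor }C}g_{\mathbb F,C'}.$$

If $\mathbb T\neq\mathbb R$, let $b_Y$ be a fair bit with no parents, and add it to this equation for one child of $Y$ in $\mathbb F\setminus\{Y\}$. For $C\notin\mathbb R$, $g_{\mathbb F,C}$ is a micro-variable of $C$. For $C\in\mathbb R$, it is only an expression used in the equation of $b_C$.

*Selection.* Put an independent hidden label, uniform on $\mathcal H$, on each edge of a bidirected spanning tree of $\mathbb R$. Both endpoints see it. Give one cluster $C_0\in\mathbb R$ an additional private label, so that there are $|\mathbb R|$ labels.

For $C\in\mathbb R$, set $b_C=g_{\mathbb F,C}$ if all labels seen by $C$ equal $\mathbb F$. If they disagree, let $b_C$ be a fresh fair bit. When $C_0$ uses $\mathbb F$, it also adds a private bit $\xi$ with $\mathrm E(-1)^\xi=\beta_{\mathbb F}$, where $\beta_{\mathbb F}=\gamma_{\mathbb F}|\mathcal H|^{|\mathbb R|}$. This is possible for small $|\varepsilon|$.

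The model is acyclic: $b_Y$ comes first, then the $g$'s by decreasing distance to $\mathbb R$, then the $b_C$ with $C\in\mathbb R$. Each of its edges joins two different clusters and is allowed by $\mathcal G$.

*Computing $Q_{\mathbb S}$.* Fix all observed values and condition on the labels. Each equation in $\mathbb S$ prescribes the value of a fresh fair bit or of one $u_{\mathbb F,C}$, possibly plus $\xi$. For a given $\mathbb F$, all the $u_{\mathbb F,C}$ are involved exactly when $\mathbb F\subseteq\mathbb S$ and all labels equal $\mathbb F$.

If this happens for no $\mathbb F$, the equations hold with probability $2^{-\nu(\mathbb S)}$. If it happens for $\mathbb F$, each micro-variable $g_{\mathbb F,C}$ occurs twice in the equations of $\mathbb F$, so their sum reads $\xi=\sum_{C\in\mathbb T}b_C$. The probability is then $2^{-\nu(\mathbb S)}(1+\beta_{\mathbb F}\sigma)$. Averaging over the labels and using (4) gives (3).

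*Realizing all edges.* Add two bits $s_C,s'_C$ to each cluster, each with its own additive fair noise. For every edge $C\to C'$, add $s_C$ to the equation of $s'_{C'}$. For every edge $C\leftrightarrow C'$, add a new hidden bit to the equations of $s_C$ and $s'_{C'}$. Self-loops are included. The C-DMG is now exactly $\mathcal G$. Each new equation contributes a factor $1/2$, so (3) still holds. ∎

### A.2 Proof of Theorem 1

Let $\mathcal S_\ell$ be the family of sets reachable in at most $\ell$ steps from some $\mathbb C\setminus\mathbb Z$ with $\mathbb Z\in\mathcal Z$. We show by induction that the data determine $Q_{\mathbb S}$ for all $\mathbb S\in\mathcal S_\ell$. This holds for $\ell=0$. Ancestral subsets are handled by Property 1(c), so only districts remain.

Fix $j$ and the states outside $\mathbb K_j$. Take one kernel $L^j_{\mathbb B}$ for each set $\mathbb B$ that is a district of $\mathbb S\cap\mathbb U_j$ for some $\mathbb S\in\mathcal S_\ell$. By Property 3, each such $\mathbb S$ gives a known product of these kernels. We check that $\Lambda_{XY}$ is connected for all distinct $X,Y\in\mathbb K_j$.

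If $X$ and $Y$ are not crossed, no product contains two links. Every link is then adjacent to $0$.

Suppose they are crossed. If $X\in\mathbb S$, the district of $X$ in $\mathbb S\cap\mathbb U_j$ contains $H(X,\mathbb S)$, and by Assumption 1 it equals $H(X,\mathbb S)$. The same holds for $Y$. So the edge given by $\mathbb S$ joins $e_{XY}(\mathbb S)$ to $e_{YX}(\mathbb S)$. If $\mathbb S$ is reachable from $\mathbb C\setminus\mathbb Z$, Property 2(a) shows that $e_{XY}(\mathbb S)$ is either $e_{XY}(\mathbb C\setminus\mathbb Z)$ or $0$, and likewise for $e_{YX}$. Thus $\Lambda_{XY}$ has the same vertices as $\Gamma_{XY}$ and contains all its edges, so it is connected.

Lemma 1 and Property 3(d) complete the induction. For a hedge-free effect, every district of $\mathbb D$ is reachable from some $\mathbb C\setminus\mathbb Z$, by Property 2(b). Property 1 then determines the effect. ∎

### A.3 Proof of Theorem 2

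Consider the connected component of $\mathbb F$ in $\Gamma_{XY}$. Split its vertices into the family $\mathcal K_X$ of those containing $X$ and the family $\mathcal K_Y$ of those containing $Y$. Since the component avoids $0$, both families are nonempty, and for every $\mathbb Z\in\mathcal Z$,

$$H(X,\mathbb C\setminus\mathbb Z)\in\mathcal K_X\iff H(Y,\mathbb C\setminus\mathbb Z)\in\mathcal K_Y.$$

Apply Lemma 2 twice with $\mathbb T=\{X,Y\}$ and the same $\varepsilon\neq0$: first to $(\{X\},\mathcal K_X)$, then to $(\{Y\},\mathcal K_Y)$. Use the same bits $b_X,b_Y$ in both models, and add to each model the missing variables of the other as independent fair bits. By (3), the two models have the same data.

By symmetry, assume that $\mathbb F\in\mathcal K_X$. Then $H(X,\mathbb F)=\mathbb F$ and $H(Y,\mathbb F)=\emptyset$, so $Q_{\mathbb F}$ differs between the models.

Finally, $\mathbb F=H(X,\mathbb C\setminus\mathbb Z)$ for some $\mathbb Z\in\mathcal Z$. Every $\mathbb F$-rooted C-component is $\{X\}$-rooted, so $H(\mathbb F,\mathbb C\setminus\mathbb Z)=\mathbb F$. The effect is therefore hedge-free. ∎

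### A.4 Proof of Theorem 3

Call $\mathbb S$ *secured* if the extended data determine $Q_{\mathbb S}$ and all $Q_{\mathbb S\setminus\{C\}}$ with $C\in\mathbb W$. Every $\mathbb C\setminus\mathbb Z$ with $\mathbb Z\in\mathcal Z$ is secured. By Property 1(c), so is every ancestral subset of a secured set. We show that the districts of a secured set $\mathbb S$ are secured.

Fix $j$ and the states outside $\mathbb K_j$. Write $\mathbb B(C)$ for the district of $C$ in $\mathbb S\cap\mathbb U_j$. Let $J_0$ index the kernels $L^j_{\mathbb B}$ of the districts of $\mathbb S\cap\mathbb U_j$. For each $C\in\mathbb W\cap\mathbb S\cap\mathbb K_j$, obtain $J_C$ from $J_0$ by replacing $\mathbb B(C)$ with a new index, whose kernel is $L^j_{\mathbb B(C)\setminus\{C\}}$. All these products are known by Property 3.

Let $X,Y\in\mathbb K_j$ be distinct. Unless they lie in two different districts of $\mathbb S\cap\mathbb U_j$, no product contains two links, and $\Lambda_{XY}$ is connected. Otherwise, each new index that is a link is adjacent to $\mathbb B(X)$, $\mathbb B(Y)$ or $0$. Two cases remain.

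- If at most one of $\mathbb B(X),\mathbb B(Y)$ is a link, then $J_0$ joins it to $0$.
- If both are links, then $X$ and $Y$ are crossed, and we may assume that $X\in\mathbb W$. The set $\mathbb B(X)\setminus\{X\}$ is not a link. So $J_X$ joins $\mathbb B(Y)$ to $0$, and $J_0$ joins $\mathbb B(X)$ to $\mathbb B(Y)$.

Thus every $\Lambda_{XY}$ is connected. By Lemma 1 and Property 3(d), $Q_{\mathbb F}$ is determined for each district $\mathbb F$ of $\mathbb S$. For $C\in\mathbb W\cap\mathbb F$, Property 1(b) gives

$$Q_{\mathbb F\setminus\{C\}}=Q_{\mathbb F}\,Q_{\mathbb S\setminus\{C\}}/Q_{\mathbb S},$$

so $\mathbb F$ is secured. Hence all reachable sets are secured, and we conclude as in A.2. ∎

### A.5 Proof of Theorem 4

Let $\mathbb F$ be a district of $\mathbb D$ with $H(\mathbb F,\mathbb C\setminus\mathbb Z)\neq\mathbb F$ for all $\mathbb Z\in\mathcal Z$. Apply Lemma 2 with $\mathbb R=\mathbb T=\mathbb F$ and $\mathcal K=\{\mathbb F\}$. The data do not depend on $\varepsilon$. However, $H(\mathbb F,\mathbb C\setminus\mathbb X)=\mathbb F$ by Property 2(a), so $\sigma$ has mean $\varepsilon$ under $do(\mathbf x)$.

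It remains to carry this parity to $\mathbb Y$. Give each $C\in\mathbb D\setminus\mathbb Y$ a successor on a shortest directed path to $\mathbb Y$ in $\mathbb D$. Write $b_C=0$ for $C\notin\mathbb F$. Add to each $C\in\mathbb D$ the bit

$$w_C=\xi_C+\sum_{C'\text{ with successor }C}(w_{C'}+b_{C'}),$$

where the $\xi_C$ are independent and equal 1 with probability $1/4$. The model remains compatible. Each $Q_{\mathbb S}$ is multiplied by positive factors that do not involve $\varepsilon$, so the data still do not depend on $\varepsilon$.

Under $do(\mathbf x)$,

$$\sum_{C\in\mathbb Y}(w_C+b_C)=\sum_{C\in\mathbb F}b_C+\sum_{C\in\mathbb D}\xi_C.$$

The left side is a function of $\mathbb Y$, and it equals 0 with probability $(1+2^{-|\mathbb D|}\varepsilon)/2$. So the effect depends on $\varepsilon$. ∎

### A.6 Proofs of the corollaries

*Corollary 1.* Item 1 combines Theorems 1, 2 and 4. In item 2, the design equals its extension in Theorem 3. Moreover, $H(\mathbb F,\mathbb S)$ increases with $\mathbb S$, so the best experiment for $\mathbb F$ is $\mathbb W\setminus\mathbb F$. Theorems 3 and 4 give the claim. With $\mathbb W=\mathbb C$, they also give the bounds in item 3.

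For sharpness, take $X\rightleftarrows Y$ and clusters $U_1,\dots,U_k$, each with a directed and a bidirected edge to both $X$ and $Y$. The effect of all other clusters on $Y$ is hedge-free exactly when some experiment contains every $U_i$ and not $Y$. Among experiments on at most $k$ clusters, only $\{U_1,\dots,U_k\}$ gives an edge of $\Gamma_{XY}$ at $\{X\}$ or $\{Y\}$, and this edge joins them. By Theorem 2, the effect is not identifiable from these experiments. ∎

*Corollary 2.* All C-components are singletons, so Assumption 1 holds and every effect is hedge-free. If $X,Y$ do not form a 2-cycle, every edge of $\Gamma_{XY}$ has an endpoint $0$. If they do, observational data join $\{X\}$ to $\{Y\}$, and an experiment joins one of them to $0$ exactly when it contains one of $X,Y$ and not the other. Theorems 1 and 2 give item 1.

Given $d$ experiments, color each cluster by its membership vector in $\{0,1\}^d$. The condition in item 1 says that this coloring is proper. Every coloring by such vectors arises from $d$ experiments, which gives item 2.

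For item 3, merge the clusters that have the same membership vector. In the coarser C-DMG, the design separates all pairs, so item 1 identifies the effect of every union of merged clusters. These unions form the Boolean algebra generated by $\mathcal Z$. Any other set $\mathbb X$ separates two clusters with the same vector. If those clusters form a 2-cycle, the two models of A.3 have the same data and differ on $Q_{\mathbb C\setminus\mathbb X}$. ∎

### A.7 Proof of Proposition 1

All $Q_{\mathbb S}$ and $L^j_{\mathbb B}$ take values in $[\theta,1]$, so the sums, products and quotients used above are Lipschitz. It therefore suffices to treat Lemma 1. Let $\kappa$ and $\kappa'$ be two families of kernels, bounded below by $\theta$, whose products differ by $O(\eta)$. There are finitely many schedules, so we may fix one for each family. We may also assume that $\eta$ is small. We again use induction on the number of states.

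Take $x,\tilde x$ and the $r_i$ from Step 1 applied to $\kappa$. Then (1) holds for $\kappa'$ up to $O(\eta)$. Let $q^t_i$ now denote the factors of $\kappa'_i$. We show by downward induction on $t$ that $\Delta q_i^t=O(\eta)$ for all $i$ not owning $X$.

This is trivial if $c(t)=X$. Otherwise put $Y=c(t)$, and take any $\omega$ and any $y,\tilde y$ in one cell of $\Pi_Y^{t-1}$. By the hypothesis on later times, equation (2) and the edge equations of Step 2 hold for $\kappa'$ up to $O(\eta)$. Connectedness gives $\delta\Delta q_i^t=O(\eta)$. On each cell, $\Delta q_i^t$ is the log-ratio of two probability vectors, so it takes both a nonnegative and a nonpositive value. Hence it is $O(\eta)$.

It follows that $\kappa'_i(x,\cdot)-\kappa'_i(\tilde x,\cdot)=O(\eta)$ whenever $i$ does not own $X$. Adaptedness, the scope restriction and the vanishing of this difference are affine equations in $\kappa_i'$. They have a common solution, the uniform kernel. So we can change each such $\kappa'_i$ by $O(\eta)$ to satisfy them exactly, keeping its values above $\theta/2$.

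Now merge $x$ and $\tilde x$ in both families. The merged products differ by $O(\eta)$, and so do the splitting ratios. The induction hypothesis, applied with $\theta/2$, completes the proof. ∎
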